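# A SHORT CONVERGENCE PROOF FOR SMOOTHING DIRECT SEARCH WITH MONTE CARLO SIMULATIONS ON A BOX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Chen, Kelley, Xu, and Zhang on smoothing direct search over a bounded box. The hypotheses are theirs: a gradient consistent smoothing whose gradients are bounded and have Lipschitz constant $O(1/\mu)$, and simulations that are independent for different sample sizes and uniformly accurate with a fixed positive probability. The conclusions are also theirs: with probability one, the smoothed stationarity measure has limit inferior zero and some accumulation point of the iterates is Clarke stationary. We pass to the limit before examining the constraints, so that only the sign of each component of one vector has to be checked. No estimate of the stationarity measure near the boundary is needed.

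**Key words.** direct search, stencil failure, smoothing functions, Monte Carlo simulation, bound constraints, Clarke stationarity

**AMS subject classifications.** 65K05, 90C30, 90C56

## 1. Introduction.

Let $f:R^n\to R$ be locally Lipschitz continuous, and let $\ell,u\in R^n$ satisfy $\ell_i<u_i$ for all $i$. The problem of interest is

$$\min f(x)\quad\text{s.t.}\quad x\in X:=\{x\in R^n\mid \ell\le x\le u\}.\tag{1.1}$$

The values of $f$ are unavailable. One has instead a random estimate $\tilde f(x,\mu,N)$, based on $N$ samples, of a smooth approximation $\hat f(x,\mu)$. The motivating case is $f(x)=G(x,F(x))$, where $G$ is smoothed and $F$ is simulated.

Chen, Kelley, Xu, and Zhang [4] apply coordinate search to $\tilde f$, updating the stencil size $h$, the smoothing parameter $\mu$, and the sample size $N$ whenever the search stalls. Their main result is [4, Theorem 3.1]. This note gives a simpler proof of that theorem, with the same hypotheses and both conclusions.

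The proof in [4] draws on the proofs of two earlier results of that paper. From the first it takes a bound on a stationarity measure at each stalled iterate. The bound is obtained by dividing the coordinates into four classes according to which stencil points are feasible [4, (2.8)–(2.16)]. From the second it takes a way to carry the bound to an accumulation point, by translating and rescaling a maximizing direction so that it becomes admissible at the iterates [4, (2.32)–(2.35)].

Both steps can be dropped if the order of the argument is reversed. We first extract a limit $z$ of stalled iterates and a limit $v$ of their smoothed gradients. A coordinate direction that points into $X$ at $z$ is eventually tested by the algorithm, and so has nonnegative inner product with $v$. Hence $v^T(y-z)\ge0$ for all $y\in X$, and both conclusions follow from this one inequality.

The ingredients have precedents. Taking limits along unsuccessful iterations is the refining subsequence method of Audet and Dennis [1]. Coordinatewise optimality conditions on a box, and the persistence of feasible directions near a limit point, are used for line search methods in [10, 6]. Garmanjani and Vicente [8] combined smoothing with direct search for unconstrained problems. The finite mesh argument is classical [12], and our probabilistic step is the one in [4]. Our contribution is only the shorter route from these ideas to the theorem.

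We know of no proof of the theorem other than the one in [4]. The standard way to bound the stationarity measure on a box uses approximate tangent and normal cones [9, section 8], [2], and that machinery is also unnecessary here. Recent work on stochastic direct search, such as [11], concerns different algorithms, based on sufficient decrease.

Section 2 contains the definitions and the deterministic limit argument. Section 3 states the algorithm and proves the theorem. Section 4, which the proof does not use, shows that the hypotheses do not force every accumulation point to be stationary.

## 2. Smoothing and stencil failure.

Let $D=\{\pm e_1,\dots,\pm e_n\}$ be the set of signed coordinate vectors. We write $\|\cdot\|$ for the Euclidean norm, $\partial f$ for the Clarke subdifferential [5], and $\nabla$ for the gradient in $x$.

**Definition 2.1.** *A function $\varphi$ has a* stencil failure *at $x\in X$ with stencil size $h$ if $\varphi(x+hd)\ge\varphi(x)$ for every $d\in D$ such that $x+hd\in X$.*

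**Definition 2.2** ([3, 4]). *A* smoothing function *of $f$ is a map $\hat f:R^n\times(0,\infty)\to R$ such that each $\hat f(\cdot,\mu)$ has a Lipschitz continuous gradient, and $\hat f(y,\mu)\to f(x)$ as $y\to x$ and $\mu\downarrow0$.*

We fix a smoothing function and impose the conditions of [4].

**Assumption 2.1.**

(i) For some $c_1,c_2\ge0$, we have $|f(x)-\hat f(x,\mu)|\le\mu(c_1+c_2|f(x)|)$ on $R^n\times(0,1]$.

(ii) For each $x$, the set $\partial f(x)$ is the convex hull of all limits of sequences $\nabla\hat f(x_k,\mu_k)$ with $x_k\to x$ and $\mu_k\downarrow0$.

(iii) For some $\Upsilon,\Gamma,\mu_->0$, all $x,y\in X$, and all $\mu\in(0,\mu_-)$,

$$\|\nabla\hat f(x,\mu)\|\le\Upsilon,\qquad\|\nabla\hat f(x,\mu)-\nabla\hat f(y,\mu)\|\le\frac{\Gamma}{\mu}\|x-y\|.$$

For $x\in X$ and $v\in R^n$, define

$$\sigma(x,v)=\max_{x+d\in X,\ \|d\|\le1}[-d^Tv],\qquad\tilde\chi(x)=\min_{v\in\partial f(x)}\sigma(x,v).$$

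The point $x$ is *Clarke stationary* for (1.1) when $\tilde\chi(x)=0$. Taking $d=0$ gives a lower bound for $\sigma$, and dropping the constraint $\|d\|\le1$ gives an upper bound, the Frank–Wolfe gap [7]:

$$0\le\sigma(x,v)\le\max_{y\in X}v^T(x-y).\tag{2.1}$$

The following proposition concerns points where the stencil fails for $\hat f$ up to an error $o(h)$.

**Proposition 2.3.** *Let Assumption 2.1 hold. Suppose that $\tilde x_t\in X$ and $\tilde h_t,\tilde\mu_t>0$ satisfy $\tilde x_t\to z$, $\tilde\mu_t\downarrow0$, and $\tilde h_t/\tilde\mu_t\to0$. Suppose also that, for some $\eta_t\to0$,*

$$\frac{\hat f(\tilde x_t+\tilde h_td,\tilde\mu_t)-\hat f(\tilde x_t,\tilde\mu_t)}{\tilde h_t}\ge-\eta_t\quad\text{whenever } d\in D\text{ and }\tilde x_t+\tilde h_td\in X.\tag{2.2}$$

*Then $\tilde\chi(z)=0$ and $\liminf_{t\to\infty}\sigma(\tilde x_t,\nabla\hat f(\tilde x_t,\tilde\mu_t))=0$.*

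*Proof.* By Assumption 2.1(iii), we may pass to a subsequence along which $g_t:=\nabla\hat f(\tilde x_t,\tilde\mu_t)$ converges. Its limit $v$ belongs to $\partial f(z)$ by Assumption 2.1(ii).

Fix $y\in X$ and an index $i$ with $y_i\ne z_i$, and let $d=\operatorname{sign}(y_i-z_i)e_i$. Since $\tilde x_t\to z$ and $\tilde h_t\to0$, for large $t$ the step $\tilde h_td$ moves the $i$th coordinate of $\tilde x_t$ toward $y_i$ without passing it. The segment from $\tilde x_t$ to $\tilde x_t+\tilde h_td$ therefore lies in the box $X$. By (2.2), the mean value theorem, and Assumption 2.1(iii), some point $\xi_t$ of this segment satisfies

$$-\eta_t\le d^T\nabla\hat f(\xi_t,\tilde\mu_t)\le d^Tg_t+\Gamma\tilde h_t/\tilde\mu_t.$$

In the limit, $d^Tv\ge0$, that is, $v_i(z_i-y_i)\le0$. Summing over $i$ gives $v^T(z-y)\le0$ for every $y\in X$, with equality at $y=z$.

By (2.1), $\sigma(z,v)=0$, and so $\tilde\chi(z)=0$. Since $X$ is bounded, $g_t^T(\tilde x_t-y)\to v^T(z-y)$ uniformly in $y\in X$. Hence, along the subsequence,

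$$0\le\sigma(\tilde x_t,g_t)\le\max_{y\in X}g_t^T(\tilde x_t-y)\longrightarrow\max_{y\in X}v^T(z-y)=0.\qquad\blacksquare$$

## 3. Convergence with Monte Carlo simulations.

As in the analysis of [4], the estimates $\tilde f(\cdot,\mu,N)$ are random functions on one probability space, which we take to be complete. Thus each outcome determines a single function of $x$ for each pair $(\mu,N)$. The accuracy requirement of [4] is as follows.

**Assumption 3.1.** To every $p\in(0,1/2)$ there correspond $\delta\in(0,1)$ and $c_f,\bar N,\bar\mu>0$ such that

$$\operatorname{Prob}\Big(\sup_{x\in X}|\hat f(x,\mu)-\tilde f(x,\mu,N)|\ge c_fN^{-p}\Big)\le\delta\quad\text{for } N\ge\bar N,\ 0<\mu\le\bar\mu.$$

The algorithm takes a point $x_0\in X$ and constants $h_0,\mu_0,N_0>0$, $\tau\in(0,1)$, and $\gamma>1$.

> **Algorithm** `mc_smoothing_search` [4]
>
> For $k=0,1,2,\dots$:
>
> - If $\tilde f(\cdot,\mu_k,N_k)$ has a stencil failure at $x_k$ with stencil size $h_k$, set
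> $$x_{k+1}=x_k,\quad h_{k+1}=h_k/2,\quad\mu_{k+1}=\mu_k/2^\tau,\quad N_{k+1}=4^\gamma N_k.$$
> - Otherwise, let $x_{k+1}$ minimize $\tilde f(\cdot,\mu_k,N_k)$ over $(x_k+h_kD)\cap X$, and leave $h$, $\mu$, and $N$ unchanged.

**Theorem 3.1** ([4, Theorem 3.1]). *Let Assumptions 2.1 and 3.1 hold, and let the simulations used by the algorithm for different sample sizes be mutually independent. Put $\chi_k(x)=\sigma(x,\nabla\hat f(x,\mu_k))$. Then*

$$\operatorname{Prob}\Big(\liminf_{k\to\infty}\chi_k(x_k)=0\Big)=1\tag{3.1}$$

*and*

$$\operatorname{Prob}\big(\{x_k\}\text{ has an accumulation point } z\text{ with }\tilde\chi(z)=0\big)=1.\tag{3.2}$$

*Proof.* Let *stage* $t$ consist of the iterations preceded by exactly $t$ stencil failures. Its parameters are the nonrandom numbers

$$\tilde h_t=2^{-t}h_0,\qquad\tilde\mu_t=2^{-\tau t}\mu_0,\qquad\tilde N_t=4^{\gamma t}N_0.$$

Its iterates lie in the finite set $X\cap(x_0+\tilde h_tZ^n)$, and each move strictly decreases $\tilde f(\cdot,\tilde\mu_t,\tilde N_t)$. So every stage ends in a stencil failure, at a point that we call $\tilde x_t$.

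Fix $p\in(\frac1{2\gamma},\frac12)$, with $\delta$ and $c_f$ as in Assumption 3.1. Call stage $t$ *accurate* if

$$\sup_{x\in X}|\hat f(x,\tilde\mu_t)-\tilde f(x,\tilde\mu_t,\tilde N_t)|<c_f\tilde N_t^{-p}.$$

For large $s$, independence shows that stages $s+1,\dots,s+m$ are all inaccurate with probability at most $\delta^m$. Letting $m\to\infty$ and taking the union over $s$, we see that almost surely infinitely many stages are accurate.

Fix such an outcome. Since $X$ is compact, $\tilde x_t$ converges to a point $z$ along some sequence of accurate stages. At these stages, stencil failure for $\tilde f$ implies (2.2) with

$$\eta_t=\frac{2c_f}{\tilde h_t\tilde N_t^{p}}=O\big(2^{(1-2\gamma p)t}\big)\to0.$$

Moreover, $\tilde\mu_t\downarrow0$ and $\tilde h_t/\tilde\mu_t\to0$ because $0<\tau<1$. The pairs $(\tilde x_t,\tilde\mu_t)$ form a subsequence of $(x_k,\mu_k)$, so Proposition 2.3 gives $\tilde\chi(z)=0$ and $\liminf_k\chi_k(x_k)=0$. $\blacksquare$

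The proof does not use Assumption 2.1(i) or a composite form of $f$. It needs only one inclusion in Assumption 2.1(ii), and Assumption 3.1 for only one $p>1/(2\gamma)$. When $\tilde f=\hat f$, inequality (2.2) holds at every stage with $\eta_t=0$. Proposition 2.3 then applies to every accumulation point of $\{\tilde x_t\}$, which also proves the deterministic result [4, Theorem 2.4].

## 4. An example.

Theorem 3.1, here as in [4], asserts that *some* accumulation point is stationary. The abstract and conclusions of [4] speak of *any* accumulation point. That stronger statement does not follow from the hypotheses of the theorem.

Take $X=[0,1]$ and $f(x)=\hat f(x,\mu)=x$, so that Assumption 2.1 holds. For each $N$, draw a fresh sample of $N$ independent fair signs, let $s_N$ be the first of them, and set $\tilde f(x,\mu,N)=s_Nx$. These simulations are independent and each is exact with probability $1/2$, so Assumption 3.1 holds with $\delta=1/2$.

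Start from $x_0=0$ with $h_0=1/2$. The mesh of every stage contains the point $1$, and a stage with $s_{\tilde N_t}=-1$ moves to the right until it stops there. Almost surely this occurs infinitely often. Thus $1$ is an accumulation point, although $\tilde\chi(1)=1$.

This estimator is not a sample mean. The example shows only that a statement about all accumulation points requires more than the hypotheses of Theorem 3.1.

## 5. Conclusions.

Under the hypotheses of [4], both conclusions of its main theorem follow from a sign check on one limit of smoothed gradients, taken along accurate stencil failures. The classification of coordinates near the boundary, the resulting estimate of the stationarity measure, and the transport of a maximizing direction are all avoided. In exchange, the argument does not produce the intermediate bound [4, (3.16)], which is not part of the theorem.

## REFERENCES

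[1] C. Audet and J. E. Dennis, *Analysis of generalized pattern searches*, SIAM J. Optim., 13 (2003), pp. 889–903.

[2] A. Brilli, A. Cristofari, G. Liuzzi, and S. Lucidi, *Complexity results and active-set identification of a derivative-free method for bound-constrained problems*, J. Optim. Theory Appl., 209 (2026), article 3.

[3] X. Chen, *Smoothing methods for nonsmooth, nonconvex minimization*, Math. Program., 134 (2012), pp. 71–99.

[4] X. Chen, C. T. Kelley, F. Xu, and Z. Zhang, *A smoothing direct search method for Monte Carlo-based bound constrained composite nonsmooth optimization*, SIAM J. Sci. Comput., 40 (2018), pp. A2174–A2199. Statement and equation numbers refer to the manuscript dated January 31, 2018.

[5] F. H. Clarke, *Optimization and Nonsmooth Analysis*, SIAM, Philadelphia, 1990.

[6] G. Fasano, G. Liuzzi, S. Lucidi, and F. Rinaldi, *A linesearch-based derivative-free approach for nonsmooth constrained optimization*, SIAM J. Optim., 24 (2014), pp. 959–992.

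[7] M. Frank and P. Wolfe, *An algorithm for quadratic programming*, Naval Res. Logist. Quart., 3 (1956), pp. 95–110.

[8] R. Garmanjani and L. N. Vicente, *Smoothing and worst-case complexity for direct-search methods in nonsmooth optimization*, IMA J. Numer. Anal., 33 (2013), pp. 1008–1028.

[9] T. G. Kolda, R. M. Lewis, and V. Torczon, *Optimization by direct search: New perspectives on some classical and modern methods*, SIAM Rev., 45 (2003), pp. 385–482.

[10] S. Lucidi and M. Sciandrone, *A derivative-free algorithm for bound constrained optimization*, Comput. Optim. Appl., 21 (2002), pp. 119–142.

[11] A. Palmieri, F. Rinaldi, and S. Shashaani, *Extrapolation-based direct search for nonsmooth stochastic zeroth-order optimization*, arXiv:2607.29408, 2026.

[12] V. Torczon, *On the convergence of pattern search algorithms*, SIAM J. Optim., 7 (1997), pp. 1–25.
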